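# Choosing the Transforming Function of a Long-Step Interior Point Algorithm for Sufficient Linear Complementarity Problems Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algebraic equivalent transformation technique yields a different long-step interior point algorithm for each transforming function. E.-Nagy and Varga asked how to determine the best function for a given instance. We prove that this task is PSPACE-hard, already for the functions $t$ and $t-\sqrt t$, lower triangular $\mathcal P$-matrices and the all-ones starting point. It remains hard under the promise that one function needs at most $2^{n^\xi}$ iterations and the other needs $2^{\Omega(n)}$, for any fixed $\xi\in(0,1)$. For a single one of these functions, distinguishing the two iteration counts is also PSPACE-hard. The results assume exact arithmetic and step lengths at most one. They hold for the Ai–Zhang type algorithm with a handicap-dependent neighborhood, and for its greedy variant without the safety test on the duality gap. The proof shows that a long-step method can iterate a Boolean circuit exponentially many times, using its deviation from the central path as rewritable memory.

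**Keywords** Linear complementarity problems · Interior point algorithms · Algebraic equivalent transformation technique · PSPACE-hardness

## 1 Introduction

In this paper, we study the complexity of choosing between the search directions of a long-step interior point algorithm (IPA) for linear complementarity problems (LCPs). For sufficient matrices, the iteration count of suitable IPAs is polynomial in the problem size and the handicap $\kappa$ [13], but $\kappa$ may be exponentially large [7]. Recently, Ma et al. [15] reduced the dependence on $\kappa$ from linear to square root, and E.-Nagy and Végh [10] replaced $\kappa$ by its best value under rescaling.

Long-step methods, such as that of Kojima et al. [14], move as far as a wide neighborhood of the central path permits. Ai and Zhang [2] split the Newton direction into two parts and obtained a long-step method with the complexity of short-step ones. Potra [17] extended this to sufficient problems. Further directions come from the algebraic equivalent transformation (AET) technique of Darvay [5], in which a function $\varphi$ is applied to the centering equation. The usual choices are $t$, $\sqrt t$ and $t-\sqrt t$ [6].

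E.-Nagy and Varga [9] combined the two approaches for $\varphi(t)=t-\sqrt t$. Their worst-case bound has the same order as Potra's bound for $\varphi(t)=t$, and neither function won consistently in their experiments. They posed the choice of the best function for a given instance as an important open question [9, Sects. 6.3 and 7].

We show that this choice is PSPACE-hard when performance is measured by the number of iterations in exact arithmetic, with step lengths at most one. More generally, fix finitely many functions that satisfy Definition 2.1 and reduce the duality gap at different rates on the central path. We construct triangular LCPs on which the output of an arbitrary polynomial-space computation prescribes which functions are fast and which are exponentially slower. Unless $\mathrm P=\mathrm{PSPACE}$, every polynomial-time rule for choosing among two or more such functions therefore loses a factor $2^{\Omega(n)}$ on some instances.

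The result covers the theoretical algorithm of [9]. For convex $\varphi$, it also covers the greedy variant with its safety test omitted. A special case is that the iteration count of the classical long-step method, with equal centering and neighborhood parameters, is PSPACE-hard to estimate. The instances themselves are solvable by forward substitution, so the hardness comes entirely from the dynamics of the algorithm.

The closest earlier results concern pivoting and homotopy methods. Goldberg et al. [12] proved that the output of the Lemke–Howson algorithm is PSPACE-hard to compute. After Disser and Skutella [8] and Adler et al. [1], Fearnley and Savani [11] proved the same for Dantzig's simplex rule. We borrow from [11] the plan of iterating a circuit with a clock and two alternating stores. Triangular matrices that force exponentially many pivots go back to Murty [16], and bounding iteration counts by counting the segments of a trajectory is the method of Allamigeon et al. [3].

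A pivoting method stores information in its basis, whereas a point of the central path is determined by one real parameter. The new ingredient is therefore the memory. A long step does not return to the central path, and we store bits in differences between products $x_is_i$. To write a bit, we make a coordinate move quickly, so that the second-order error of a long step lowers its product. A triangular matrix carries information in one direction only, from the memory to a circuit that reads it. The way back is the step length, which all coordinates share: the circuit prevents writing by switching on an oscillation that forces short steps. One further coordinate measures which transforming function is in use.

Vectors are printed in bold, and products, quotients and functions of vectors are taken componentwise. We write $\mathbf e$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, $t^+=\max\{t,0\}$ and $t^-=\min\{t,0\}$. A prime on a quantity marks its value after a step, and $\Delta$ marks its increment.

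Section 2 describes the algorithm. Section 3 explains how triangular LCPs evaluate piecewise linear functions. The instances are constructed in Sect. 4 and analyzed in Sect. 5, which ends with the main results. Section 6 concludes the paper.

## 2 The Linear Complementarity Problem and the Algorithm

Given $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the LCP asks for a solution of

$$-M\mathbf x+\mathbf s=\mathbf q,\qquad \mathbf{xs}=\mathbf 0,\qquad \mathbf x,\mathbf s\ge\mathbf 0 .$$

Let $\mathcal F_+$ be the set of positive solutions of the linear equations. The handicap of a sufficient matrix is the least $\kappa\ge0$ such that $\mathbf x^TM\mathbf x+4\kappa\sum_i(x_i(M\mathbf x)_i)^+\ge0$ for all $\mathbf x$. A triangular matrix with positive diagonal is a $\mathcal P$-matrix, and hence it is sufficient [13].

### 2.1 The Search Directions

Fix $\beta\in(0,\frac12]$ and $\tau\in(0,\frac14]$. Let $\varphi$ be three times continuously differentiable on $(\frac14,\infty)$ with positive derivative. Define

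$$g(u)=\frac{\varphi(1)-\varphi(u)}{\varphi'(u)},\qquad p(t)=\frac{g(t^2)}{t},\qquad \pi(t)=t+\frac{p(t)}2 .$$

Then $g(u)$ has the sign of $1-u$, and $g(u)=1-u+O((1-u)^2)$ near $u=1$.

**Definition 2.1** The function $\varphi$ is *admissible* if $\pi\ge1$, and $\pi(t_1)\le\pi(t_2)$ whenever $\frac34\le t_1\le t_2$ and $t_2\ge2$. Its *rate* is $\omega=\sqrt\tau\,|p(1/\sqrt\tau)|$.

The three usual functions are admissible and have different rates:

| $\varphi(t)$ | $\pi(t)$ | $\omega/(1-\sqrt\tau)$ | Convex |
|---|---|---|---|
| $t-\sqrt t$ | $t^2/(2t-1)$ | $2/(2-\sqrt\tau)$ | yes |
| $t$ | $(t+1/t)/2$ | $1+\sqrt\tau$ | yes |
| $\sqrt t$ | $1$ | $2$ | no |

For a point of $\mathcal F_+$, put $\mathbf w=\mathbf{xs}$, $\mu=\mathbf x^T\mathbf s/n$, $\mathbf u=\mathbf w/(\tau\mu)$, $\mathbf v=\sqrt{\mathbf u}$ and $\mathbf p=p(\mathbf v)$. The step of length $\alpha$ is the solution of

$$-M\Delta\mathbf x+\Delta\mathbf s=\mathbf 0,\qquad \mathbf s\Delta\mathbf x+\mathbf x\Delta\mathbf s=\mathbf a:=\tau\mu\mathbf v(\alpha\mathbf p^-+\mathbf p^+). \tag{1}$$

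### 2.2 The Two Variants

The algorithm works in the neighborhood

$$\mathcal W(\rho)=\{(\mathbf x,\mathbf s)\in\mathcal F_+:\ \mathbf v>\tfrac12\mathbf e,\ \|\mathbf p^+\|\le\rho\}.$$

As in the experiments of [9], we take $\mathbf q=\mathbf e-M\mathbf e$ and start on the central path.

```
Input: a sufficient matrix M and an accuracy ε > 0
q := e − Me;  x := e;  s := e
while xᵀs > ε do
    take the largest α in (0,1] for which the solution of (1)
        satisfies (x + Δx, s + Δs) ∈ W(ρ);
    x := x + Δx;  s := s + Δs
end
```

**Algorithm 1:** The long-step algorithm

- In the *theoretical variant*, $\rho$ is any number in $[0,\beta/(1+4\kappa)]$. The upper endpoint gives Algorithm 1 of [9], by Lemma 2.1 below. The choice $\rho=0$, $\varphi(t)=t$ gives the classical long-step method with target $\tau\mu$ and neighborhood $\mathbf{xs}\ge\tau\mu\mathbf e$.
- In the *greedy variant*, $\rho=\beta$. This is Algorithm 2 of [9] with $\alpha\le1$ and without the test that the gap does not increase. For this variant we assume that $\varphi$ is convex, which gives $g(u)\ge1-u$.

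If no $\alpha$ qualifies, the algorithm may give up, which counts as infinitely many iterations. It may instead multiply $\mathbf p^+$ in (1) by a factor in $[0,1]$ and take any step of length in $(0,1]$ that ends in $\mathcal W(\rho)$. Our results hold under both conventions. We write $\operatorname{It}(\varphi)$ for the number of iterations.

The theoretical algorithm of [9] minimizes the gap over the feasible step lengths. This is the same as taking the largest one.

**Lemma 2.1** *In the theoretical variant with admissible $\varphi$, the new gap is strictly decreasing in $\alpha\in[0,1]$.*

*Proof* Write $\mathbf v\Delta\mathbf x/\mathbf x=\alpha\mathbf{dx}_-+\mathbf{dx}_+$, and similarly for $\mathbf s$, so that $\mathbf{dx}_\pm+\mathbf{ds}_\pm=\mathbf p^\pm$. We use the standard estimate [13; 9, Lemma 5.1]

$$-\kappa\|\mathbf p^\pm\|^2\le\mathbf{dx}_\pm^T\mathbf{ds}_\pm\le\tfrac14\|\mathbf p^\pm\|^2 .$$

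It gives $\|\mathbf{dx}_\pm\|^2+\|\mathbf{ds}_\pm\|^2\le(1+2\kappa)\|\mathbf p^\pm\|^2$. By the Cauchy–Schwarz inequality and $\pi\ge1$, the derivative of $n\mu'/(\tau\mu)$ is at most

$$\sum_ip_i^-\Big(v_i+\frac{\alpha p_i^-}2\Big)+(1+2\kappa)\rho\|\mathbf p^-\|\le-(1-\beta)\|\mathbf p^-\|<0.\qquad\square$$

## 3 The Theoretical Background of the Reduction

### 3.1 Networks

A *network* has real inputs and *gates* $X_i=Z_i^+$, $i=1,\dots,S$. The *argument* $Z_i$ is an affine function of the inputs and the earlier gates. Its *signals* are the arguments and finitely many other designated affine functions of the inputs and gates.

Let the integer $W\ge1$ bound the sum of the absolute linear coefficients of each signal, and put $\Lambda=(1+W)^{S+1}$. If an error of size at most $\epsilon$ is introduced at every input and gate, then, by induction, every signal changes by at most $\Lambda\epsilon$. An input is *nondegenerate* if $|Z_i|\ge\frac1{32}$ for all $i$.

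We use three standard building blocks; for the first, compare [18].

*Sawtooth.* Let $\psi(t)=\operatorname{dist}(t,\mathbb Z)$. On $[0,2^k]$, it is computed by

$$t_0=t,\qquad t_{i+1}=t_i-2(t_i-2^{k-1-i})^+\quad(i=0,\dots,k),\qquad \psi(t)=t_{k+1}.$$

All arguments have absolute value at least $\operatorname{dist}(t,\frac12\mathbb Z)$. For $t=0$, they are all at most $-\frac12$.

*Circuits.* Let $H(t)=(16t+\frac12)^+-(16t-\frac12)^+\in[0,1]$. For $|t|\ge\frac1{16}$, this is the indicator of $t>0$, it is locally constant, and both arguments have absolute value at least $\frac12$. We build Boolean circuits from the NAND operation $H(\frac32-t_1-t_2)$. Their outputs lie in $[0,1]$ even for non-Boolean inputs.

*Digits.* Let $t\in[0,2^k]$. For $i=k-1,\dots,0$, compute the digit $H(t-2^i)$ and subtract $2^i$ times this digit from $t$. If the initial value satisfies $\psi(t)\ge\frac1{16}$, this gives the binary digits of $\lfloor t\rfloor$, and $H$ is evaluated only outside $(-\frac1{16},\frac1{16})$.

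The next observation will bound step lengths from above.

**Lemma 3.1** *Suppose that an affine function differs from $\psi$ by at most $\eta\in(0,\frac1{100}]$ on an interval. Then every point of $\frac12\mathbb Z$ in the interval is within $3\eta$ of an endpoint. In particular, the interval is shorter than $1$.*

*Proof* At a point of $\frac12\mathbb Z$, the second difference of $\psi$ with spacing $3\eta$ is $\pm6\eta$. That of an affine function is zero, and the errors contribute at most $4\eta$. □

### 3.2 Networks as Triangular Problems

Networks of this kind can be written as triangular LCPs; see, for example, [4]. We need a version for interior points and Newton steps.

If $M$ is unit lower triangular, the linear equations read $x_i-s_i=z_i$, where $z_i$ is an arbitrary affine function of $x_1,\dots,x_{i-1}$. With $\sigma_i=x_i+s_i$, every point of $\mathcal F_+$ satisfies

$$x_i-z_i^+=\min\{x_i,s_i\}\le\sqrt{w_i},\qquad |x_i-\sqrt{w_i}|\le|z_i|,\qquad \sigma_i\ge\max\{|z_i|,2\sqrt{w_i}\}. \tag{2}$$

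For a solution of (1), put $\zeta_i=\Delta z_i/\sigma_i$. Direct calculation gives

$$\Delta x_i=\frac{a_i}{\sigma_i}+\frac{x_i}{\sigma_i}\Delta z_i, \tag{3}$$

$$\Delta w_i=a_i+\frac{a_i^2}{\sigma_i^2}+\frac{z_i}{\sigma_i}a_i\zeta_i-w_i\zeta_i^2\le a_i+\frac{a_i^2}{4w_i}. \tag{4}$$

To *embed* a network, we take affine functions of earlier variables as its inputs, and give each gate a coordinate $i$ and a scale $K_i$. For a signal $Y$, the *measured value* $\hat Y$ is obtained by substituting $x_i/K_i$ for each $X_i$. It is affine in $\mathbf x$. The symbol $Y$ denotes the exact value of the signal at the same inputs. The equation of gate $i$ is defined by $z_i=K_i\hat Z_i+o_i$, with a constant offset $|o_i|\le1$.

**Lemma 3.2** *Let all scales be at least $K\ge256\Lambda$, and consider a point of $\mathcal F_+$ with $\mathbf w\le\mathbf e$. For a signal $Y$ and a step from this point, let $Q$ be the maximum of $|a_i|/(K_i\sigma_i)$ over the gates on which $Y$ depends. Let $P\ge Q$ bound the absolute increments of the inputs on which $Y$ depends.*

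1. *We have $|\hat Y-Y|\le2\Lambda/K$ and $|\Delta\hat Y|\le\Lambda P$.*
2. *At a nondegenerate input, $\Delta\hat Y$ differs from the derivative of $Y$ along the input increment by at most $\Lambda(64\Lambda P/K+Q)$. Moreover, $|\zeta_i|\le2|\Delta\hat Z_i|/|Z_i|$ for every gate.*

*Proof* By (2), $x_i/K_i$ differs from $\hat Z_i^+$ by at most $2/K$. By (3), its increment is $\lambda_i\Delta\hat Z_i+a_i/(K_i\sigma_i)$, where $\lambda_i=x_i/\sigma_i\in(0,1)$. Induction over the gates proves the first part.

At a nondegenerate input, $z_i$ has the sign of $Z_i$ and $|z_i|\ge K_i|Z_i|/2$. This bounds $\zeta_i$. By (2), it also shows that $\lambda_i$ is within $64/K$ of the indicator of $Z_i>0$. The increments thus obey the recursion for the derivative, with an error of at most $64\Lambda P/K+Q$ at each gate. □

## 4 The Construction

Fix a variant and admissible functions $\varphi_1,\dots,\varphi_r$ with distinct rates $\omega_1,\dots,\omega_r$. The input of the reduction is a Boolean circuit $F:\{0,1\}^d\to\{0,1\}^d$ with $d\ge r$, and a string $\mathbf b^0$. We put $\mathbf b^{\nu+1}=F(\mathbf b^\nu)$ and assume that $\mathbf b^*=\mathbf b^{2^d}$ is a fixed point of $F$.

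The parameters are chosen in the following order.

1. Take a rational $\gamma\in(\sqrt\tau,1)$ for which the numbers $g_l(\gamma^2/\tau)/\omega_l$ are distinct. Any $\gamma$ close enough to $\sqrt\tau$ works. Until Sect. 5.5, the positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $\beta,\tau,\gamma$ and the functions. They may change from line to line.
2. Take a sufficiently small rational constant $T>0$.
3. By appending bits that $F$ leaves unchanged, assume that $d$ is sufficiently large and that the circuit has size $O(d)$.

Put

$$N=2d(2^d+1)+2,\qquad \delta=T/N .$$

Thus $\delta\le T^3$, and any fixed positive power of $\delta$ times a fixed polynomial in $d$ is as small as we wish.

### 4.1 The Clock and the Registers

Most coordinates, including the first, are *clock coordinates*, for which $z_i=0$. The *time* is $y=(1-x_1)/\delta$, and *cell* $k$ is the time interval $[k,k+1]$.

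There are $4d+1$ coordinates called *registers*. One is the *probe*. The others form two *banks* of $d$ pairs each. A pair consists of a $0$-register and a $1$-register, and it stores the label of the one with the smaller product. The other member of the pair of register $j$ is denoted by $\bar\jmath$.

Cell $0$ *addresses* the probe. The following cells form rounds $\nu=0,\dots,2^d$ of $2d$ cells each. The cells of round $\nu$ address the registers of bank $\nu\bmod2$ one after another. Cells $k\ge N-1$ address nothing.

The cell of round $\nu$ that addresses the $\iota$-register of pair $i$ is *open* if $b_i^\nu=\iota$, and *closed* otherwise. Cell $0$ is open. The aim is to lower the product of the addressed register in the open cells only.

### 4.2 The Main Network

The inputs of the main network are $y\in[0,1/\delta]$ and the variables $x_j$ of the registers. All quantities named below, and the outputs of all copies of $\psi$, are signals. Let $f_1\in[\delta^{-6},2\delta^{-6})$ and $f_2\in[\delta^{-10},2\delta^{-10})$ be powers of two.

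*Controls.* The first part of the network depends only on $y$. It computes $\psi(y)$ and the digits of $\lfloor y\rfloor$. A circuit then computes bits $A_j$, indicating whether register $j$ is addressed. With $G_j=\psi(y)-\frac14-(1-A_j)$, the *control* of register $j$ is

$$R_j=\begin{cases}\delta^{-4}\big(G_j^+-2(G_j-\frac1{16})^+\big)&\text{in the theoretical variant,}\\[2pt] \delta^2\,\psi(f_1G_j^+)&\text{in the greedy variant.}\end{cases}$$

The digits may be wrong when $\psi(y)<\frac1{16}$, but then $G_j<0$ anyway. Hence $R_j=0$ unless $\psi(y)>\frac14$ and the current cell addresses $j$. As a function of $y$, it has Lipschitz constant at most $2\delta^{-4}$.

*Comparators.* For $l=1,\dots,r$, let

$$\bar w_l=\begin{cases}\tau-2\tau T^2/\omega_l&\text{in the theoretical variant,}\\ \gamma^2+2\tau T\,g_l(\gamma^2/\tau)/\omega_l&\text{in the greedy variant.}\end{cases} \tag{5}$$

Choose a rational threshold $\chi$ in the middle third of each gap between neighboring numbers $\sqrt{\bar w_l}$.

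A *comparator* is a signal $H(\delta^{-2}L-\delta^{-7}(1-E))$. Here $L$ is an affine form in the register variables, and the bit $E$, computed from the digits of $\lfloor y\rfloor$, says whether the comparator is *enabled*. There are three kinds.

- Each pair has a *bit comparator*, where $L$ is the variable of its $0$-register minus that of its $1$-register. It is enabled in the rounds $\nu\ge1$ that address the other bank. For the bank addressed in the last round, it is also enabled in cell $N-1$.
- Each threshold has a *probe comparator*, where $L$ is the variable of the probe minus $\chi$. It is enabled in cell $N-1$.
- In the greedy variant only, each register $j$ has a *stop comparator* with $L=x_{\bar\jmath}-x_j-\delta$, enabled when $j$ is addressed. For the probe, we read $x_{\bar\jmath}$ as $\gamma$ and $w_{\bar\jmath}$ as $\gamma^2$.

*Brake and trigger.* A second circuit receives the digits and the outputs of the bit and probe comparators. In round $\nu$, it applies $F$ to the string it reads, or uses $\mathbf b^0$ if $\nu=0$. Taking the result for $\mathbf b^\nu$, it outputs a bit $A_{\rm cl}$ saying whether the cell is closed. In cell $N-1$, it obtains an index $l$ from the probe comparators and outputs the $l$th bit read as $A_{\rm out}$. In all other cases these outputs are zero.

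Let $A_{\rm br}=H(A_{\rm cl}+A_{\rm st}-\frac12)$, where $A_{\rm st}$ is the sum of the stop comparators. The *brake* $B$ and the *trigger* $U$ are

$$B=\psi\Big(f_2\big(\psi(y)-\tfrac18-(1-A_{\rm br})\big)^+\Big),\qquad U=4-16\,\big|y-N+\tfrac12\big|-16(1-A_{\rm out}),$$

where $|t|=2t^+-t$. Notice that

$$U\le-2\quad\text{if }|y-N+\tfrac12|\ge\tfrac38\text{ or }A_{\rm out}=0. \tag{6}$$

From now on, $S$ and $\Lambda$ refer to the main network. Both $S$ and $\log\Lambda$ are polynomially bounded in $d$, and $\Lambda\ge\max\{S,1/\delta\}$. Its $i$th gate gets the scale $\Lambda^{10(3S-i)}$. Put

$$K=\Lambda^{20S},\qquad \eta=3\Lambda/K,\qquad V=\Lambda^4K^{3/2},\qquad m_0=\lceil4\log_2V\rceil .$$

All these scales lie in $[K,K^{3/2}]$.

### 4.3 The Matrix

Let $m\ge m_0$. The *delay network* has the single input $\hat U$ and computes $\psi(4^m\hat U^+)$ for $\hat U\le1$ with $2m+2$ gates. Denote its constant from Sect. 3.1 by $\Lambda_0\ge4^m$. All its gates get the scale $\Lambda_0^3$.

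The coordinates are ordered as follows: the clock coordinates, the first part of the main network, the registers, the rest of the main network, and the delay network. The equation of register $j$ is defined by $z_j=\hat R_j+o_j$. There are at most $4m$ non-clock coordinates, and we take $n=\lceil4m/T^3\rceil$.

The offsets provide a rational central point $(\mathbf x^0,\mathbf e/\mathbf x^0)$. Put $x_i^0=1$ for the clock coordinates. For each later coordinate, choose a positive dyadic $x_i^0$ such that $x_i^0-1/x_i^0$ is within $1/K$ of $K_i\hat Z_i$, or of $\hat R_i$ for a register. Let $o_i$ be the difference. By Lemma 3.2, all these values are bounded by $2^{\operatorname{poly}(m)}$, so polynomially many binary digits suffice.

This defines a unit lower triangular matrix $M$. The reduction outputs $DMD$, where $D=\operatorname{diag}(\mathbf x^0)$. The substitution $(\mathbf x,\mathbf s)\mapsto(D^{-1}\mathbf x,D\mathbf s)$ takes the central point to $(\mathbf e,\mathbf e)$. It preserves the products, the handicap and the steps of the algorithm. We may therefore analyze the unscaled problem.

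The first two delay gates give the principal submatrix $\left(\begin{smallmatrix}1&0\\-4^m&1\end{smallmatrix}\right)$. Testing the vector $(1,4^m/2)$ shows that $1+4\kappa\ge16^m/4$. Consequently,

$$\sqrt\rho\le2\cdot4^{-m}\quad\text{in the theoretical variant.} \tag{7}$$

## 5 Analysis of the Algorithm

We run the algorithm with $\varphi=\varphi_l$. A *trial step* is a solution of (1) with any $\alpha\in(0,1]$. It is *feasible* if it ends in $\mathcal W(\rho)$. We identify an executed step with the segment between its endpoints.

**Lemma 5.1** *The following statements hold at every iterate.*

1. *The clock coordinates are equal, $w_i\le w_1\le1$, $(1-T^3)w_1\le\mu\le w_1$, and $\max\{\frac9{16},1-\rho\}\le u_i\le2/\tau$.*
2. *Every trial or executed step satisfies $w_i'\le w_1'\le(1-c\alpha)w_1$, $w_i'\le w_i+C\mu p_i^+$, and*
$$\delta\Delta y=\tfrac12\omega\alpha x_1\big(1+O(T^3)\big). \tag{8}$$
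*If $\mathbf w'>\mathbf 0$, the new point is positive. If some trial step is feasible, there is a longest one.*
3. *Along an executed step, all products are at most $1$, and each variable changes by a factor in $[c,C]$. In particular, $|\zeta_i|\le C$.*

*Proof* We argue by induction over the iterates. From $\pi\ge1$ and $\|\mathbf p^+\|\le\rho$, we get $v_i\ge1-\rho/2\ge\frac34$. Also, $v_1\ge\tau^{-1/2}\ge2$. By (4),

$$w_i'\le\tau\mu\,(v_i+\alpha_ip_i/2)^2,$$

where $\alpha_i=\alpha$ if $v_i\ge1$, and $\alpha_i\in[0,1]$ otherwise. Equality holds for the clock coordinates.

If $v_i\ge1$, the expression in parentheses is $(1-\alpha)v_i+\alpha\pi(v_i)\in[1,v_i]$. Otherwise, it is positive and at most $\pi(v_i)\le\pi(v_1)\le v_1+\alpha p_1/2$. By admissibility, it is largest for $i=1$. This proves the bounds on the products and the first part at the next iterate. The same estimate for a fraction of the step bounds the products along it. Formula (8) follows from $\Delta x_1=\alpha x_1p_1/(2v_1)$.

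The numbers $x_i'/x_i$ and $s_i'/s_i$ have sum $2+a_i/w_i\in(0,C]$ and product $w_i'/w_i$. Hence both are positive if $w_i'>0$. For a step ending in $\mathcal W(\rho)$, we have $w_i'\ge c\mu'\ge cw_1'\ge c\mu$, so both lie in $[c,C]$. These uniform bounds and $\mathbf v'\ge\frac34\mathbf e$ also show that the set of feasible lengths is closed in $(0,1]$. □

Lemma 3.2 now applies along the whole trajectory. Every measured signal is within $\eta$ of its exact value, and $|z_j-R_j|\le\eta$ for each register. In particular, $|L|\le\delta^{-4}$ for every comparator. When $E=0$, a comparator therefore outputs zero, and both of its arguments are below $-\delta^{-7}$.

### 5.1 Estimation of the Step Length

We call $h_i=w_i-\tau\mu$ the *height* of coordinate $i$.

**Lemma 5.2** *In the theoretical variant, every trial step with $\alpha\ge\sqrt\rho$ satisfies*

$$h_i'\ge(1-C\alpha)h_i^++\mu\,(c\alpha-C\alpha^2-C\zeta_i^2), \tag{9}$$

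*and it is feasible if all $h_i'$ are positive. In the greedy variant, every trial step with $\|\boldsymbol\zeta\|\le c$ is feasible.*

*Proof* In the first case, $\rho\le\alpha^2$. At least half of the coordinates are clock coordinates, so Lemma 5.1 gives $\mu'\le\mu(1-c\alpha+C\alpha^2)$. Furthermore, $h_i\ge h_i^+-\rho\mu$, $a_i\ge-C\alpha h_i^+$ and $|a_i|\le C\alpha\mu$. Substitution in (4) gives (9). If all $h_i'$ are positive, averaging gives $\mu'>0$, and thus $\mathbf w'>\tau\mu'\mathbf e>\mathbf 0$.

In the second case, convexity gives $w_i+a_i\ge\tau\mu$, so $w_i'\ge\tau\mu(1-C|\zeta_i|)>0$. Let $n_0\le T^3n$ be the number of non-clock coordinates. Only these can have $u_i<1$ or $u_i'<1$. Lemma 5.1 gives $\mu'\le\mu(1+C\sqrt{n_0}/n)$. Hence

$$\|(\mathbf e-\mathbf u')^+\|\le C\big(\|\boldsymbol\zeta\|+T^3\big).$$

Since $p$ is Lipschitz near $1$, the new point is in $\mathcal W(\beta)$ when $\|\boldsymbol\zeta\|$ and $T$ are small. □

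To treat the variants together, we use the following notation.

| | Theoretical variant | Greedy variant |
|---|---|---|
| An iterate is *safe* | always | if $w_j\ge\tau w_1$ for all registers $j$ |
| $\ell$ | $0$ | maximum of $a_i^+/\mu$ over the main gates |
| $\bar\alpha$ | $\alpha+\sqrt\rho$ | $\alpha+\Lambda^3\ell/K^2$ |
| $\alpha_*$ | $V^{-3}$ | $(\Lambda V)^{-1}$ |

We always have $\ell\le C$. At a safe iterate, $|a_j|\le C\bar\alpha\mu$ for the registers, and $|a_i|\le C(\bar\alpha+\ell)\mu$ for the main gates.

**Lemma 5.3** *Consider a step from a safe iterate.*

1. *Every register satisfies $|\zeta_j|\le C(\Lambda^2\bar\alpha+\Lambda\ell/K)$. The number $|\Delta\hat U|$, and $|\zeta_i|$ for all registers and main gates, are at most $V\bar\alpha+\Lambda^{-7}\ell$.*
2. *If $\hat U\le-1$, the part of $\boldsymbol\zeta$ belonging to the delay network has norm at most $C|\Delta\hat U|+2^{-m}$. In this case, the algorithm finds a feasible step and chooses $\alpha\ge\alpha_*$.*

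*Proof* We have $\sigma_i\ge c\sqrt\mu$ and $|\Delta y|\le C\Lambda\alpha\sqrt\mu$. Lemma 3.2(1) and (3) bound $|\Delta z_j|$ and $|\Delta x_j|$ for a register by $C(\Lambda^2\bar\alpha+\Lambda\ell/K)\sqrt\mu$. Here $K$ may be replaced by the smallest scale preceding the registers.

Every gate preceding a main gate $i$ has scale at least $\Lambda^{10}K_i$. A second application of Lemma 3.2(1) therefore gives

$$|\zeta_i|\le C(\Lambda^3K_i\bar\alpha+\Lambda^{-8}\ell),\qquad |\Delta\hat U|\le C(\Lambda^3\bar\alpha+\Lambda^2\ell/K).$$

This proves the first part.

If $\hat U\le-1$, all arguments of the delay network are at most $-\frac12$, and all but the first are locally constant. By Lemma 3.2(2), the first gate has $|\zeta_i|\le2|\Delta\hat U|$, and the others have $|\zeta_i|\le C(|\Delta\hat U|+1)/\Lambda_0$. The norm bound follows.

Now try $\alpha=\alpha_*$. In the theoretical variant, (7) gives $\sqrt\rho\le\alpha_*$, so $\zeta_i^2\le CV^{-4}$ for all $i$, and the right-hand side of (9) is positive. In the greedy variant, $\|\boldsymbol\zeta\|\le C\sqrt S/\Lambda$. In both cases, Lemma 5.2 shows that the step is feasible. □

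### 5.2 Closed Cells Do Not Disturb the Registers

By (8), time increases in every step. *Phase* $k$ consists of the steps that start with $y\in[k-\frac1{16},k+\frac{15}{16})$. Its iterates are the endpoints of these steps.

Measured signals are affine along a step. Applying Lemma 3.1 to the signal $\psi(y)$, we see that phase $k$ begins at a time at most $k+3\eta$ and ends at a time at most $k+1+3\eta$. Thus only the register addressed by cell $k$ can have a nonzero control in phase $k$. In the phases $0,\dots,N-1$,

$$\mu>\tfrac12,\qquad \Delta y<1,\qquad c\,\delta\Delta y\le\alpha\le C\delta\Delta y. \tag{10}$$

An initial part of the run is *regular* if it has at most $2^m$ steps, all of which belong to the phases $0,\dots,N-1$ and start at safe iterates. Lemmas 5.4–5.8 refer to a regular part, whose last phase may be incomplete.

A register $j$ is *quiet* in a step if $\Delta R_j=0$ or $\Delta y\le\delta^{10}$.

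**Lemma 5.4** *In every step, each register satisfies*

$$\Delta w_j\le\alpha\tau\mu\,g(u_j)+C\delta\bar\alpha. \tag{11}$$

*If it is quiet, then*

$$\zeta_j^2\le C\delta\bar\alpha,\qquad \Delta w_j=\alpha\tau\mu\,g(u_j)+O(\delta\bar\alpha). \tag{12}$$

*The sum of $\bar\alpha$ over any phase is at most $C\delta$.*

*Proof* We have $\bar\alpha\le C\delta$ and $a_j=\alpha\tau\mu g(u_j)+O(\bar\alpha^2)$. Hence (4) gives (11).

For a quiet register, $(\Delta R_j)^2\le4\delta^2\Delta y\le C\delta\alpha$. Since $|\Delta z_j|\le|\Delta R_j|+2\eta$, Lemma 5.3 yields

$$(\Delta z_j)^2\le4(\Delta R_j)^2+4\eta|\Delta z_j|\le C\delta\alpha+C\frac{\Lambda}{K}\Big(\Lambda^2\bar\alpha+\frac{\Lambda\ell}K\Big)\le C\delta\bar\alpha,$$

where we used the bound on $|\Delta z_j|$ from its proof. Now (12) follows from (4).

By (10), it remains to show that $\sum(\bar\alpha-\alpha)\le\delta$, where the sum is over the whole regular part. In the theoretical variant, this sum is at most $2^m\sqrt\rho\le\delta$ by (7).

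In the greedy variant, (4) and $|\zeta_i|\le C$ give, for every main gate,

$$a_i^+\le\Delta w_i+C(\alpha+|\zeta_i|)\le\Delta w_i+C(V\alpha+\Lambda^{-7}\ell).$$

Sum over the steps and the main gates, using $0<w_i\le1$ and $\sum\alpha\le C$. We obtain $\sum\ell\le CS(V+\Lambda^{-7}\sum\ell)$, and hence $\sum\ell\le CSV$. Therefore $\sum(\bar\alpha-\alpha)\le C\Lambda^8K^{-1/2}\le\delta$. □

We say that phase $k$ is *read correctly* if, along all its steps, every bit or probe comparator enabled in cell $k$ has $|L|\ge\delta^2$ and the intended sign. The intended signs encode $\mathbf b^{\nu-1}$ in round $\nu\ge1$, and $\mathbf b^*$ and $l$ in cell $N-1$. In such a phase, $A_{\rm cl}$ and $A_{\rm out}$ have their intended values whenever $y$ is in cell $k$ and $\psi(y)\ge\frac1{16}$.

**Lemma 5.5** *Let phase $k$ be read correctly. The addressed register is quiet in a step of this phase if cell $k$ is closed, or if the register's stop comparator has $L\ge\delta^2$ along the step.*

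*Proof* Suppose that $\Delta R_j\ne0$. Then the step has an endpoint in cell $k$ with $\psi(y)>\frac14$. On the part of the step in cell $k$ where $\psi(y)\ge\frac18$, we have $A_{\rm br}=1$, and thus $B=\psi(f_2y)$. By Lemma 3.1, the time increases by less than $1/f_2\le\delta^{10}$ on this part. Hence this part is the whole step. □

### 5.3 Open Cells Write the Addressed Register

The writing mechanism differs between the variants. In the theoretical one, we find a step that only the addressed register can block.

**Lemma 5.6** *Consider the theoretical variant. Let cell $k$ be open and address $j$, and let phase $k$ be complete and read correctly. Then $h_j\le0$ at some iterate of the phase. If $j$ is not the probe, then $w_{\bar\jmath}-w_j\ge c\delta$ at that iterate.*

*Proof* By (6) and Lemma 5.3, all steps of the phase have $\alpha\ge\alpha_*\ge\max\{\sqrt\rho,2^{-m}\}$. In particular, $\bar\alpha\le2\alpha$.

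On $[k+\frac5{16},k+\frac12]$, we have $R_j=\delta^{-4}(k+\frac38-y)$. Hence some step contains a point of this time interval with $z_j=0$. There $x_j=s_j\le1$, so $|z_j|\le C$ along the whole step by Lemma 5.1(3). Consequently, $y=k+\frac38+O(\delta^4)$ along this step, and $\alpha\le C\delta^5$.

At the start of this step, the input of the main network is nondegenerate. Indeed, $y$ is at distance about $\frac18$ from $\frac12\mathbb Z$, the signal $G_j$ is close to $\frac18$, the other $G_i$ are close to $-\frac78$, all circuits have Boolean inputs, and $A_{\rm br}=0$. The digits, the outputs of the comparators and circuits, and all controls except $R_j$ are locally constant.

The error term in Lemma 3.2(2) is at most $C\Lambda^4\alpha/K\le\alpha$. That lemma and (3) give the following estimates.

- Registers $i\ne j$ have $|\Delta x_i|,|\zeta_i|\le C\alpha$, while $|\Delta x_j|\le C\delta^{-5}\alpha$.
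- Enabled comparators do not involve $x_j$, so their gates have $|\zeta_i|\le C\delta^{-2}\alpha$.
- Gates of disabled comparators have $|\Delta\hat Z_i|\le C\delta^{-7}\alpha$ and $|Z_i|\ge\delta^{-7}$, so $|\zeta_i|\le C\alpha$.
- The other arguments and $U$ depend locally only on $y$, with slope at most $16$. The remaining main gates, and by Lemma 5.3 the delay gates, thus have $|\zeta_i|\le C\alpha/\delta$.

Therefore $\zeta_i^2\le C\delta^{-4}\alpha^2\le C\delta\alpha$ for all $i\ne j$, and (9) gives $h_i'>0$ for these coordinates. If $h_j'$ were also positive, a slightly longer step would be feasible. Hence $h_j'\le0$.

The register $\bar\jmath$ is quiet throughout the phase. By (9) and (12), every step satisfies $h_{\bar\jmath}'\ge(1-C\alpha)h_{\bar\jmath}^++c\alpha$. From the beginning of the phase to the iterate just found, the step lengths sum to a number in $[c\delta,C\delta]$. Thus $h_{\bar\jmath}\ge c\delta$ there. □

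In the greedy variant, many small losses add up until the stop comparator applies the brake.

**Lemma 5.7** *Consider the greedy variant. Let cell $k$ be open and address $j$, and let phase $k$ be read correctly. Let $\underline w$ be the value of $\min\{w_j,w_{\bar\jmath}\}$ at its beginning.*

1. *At all iterates of the phase, $w_j\ge\underline w-C\delta$.*
2. *If the phase is complete, then $w_{\bar\jmath}-w_j\ge c\delta$ at one of its iterates.*

*Proof* In this variant, all registers satisfy $x_i=\sqrt{w_i}+O(\delta^2)$ and $x_i\ge c$. Each step changes $x_j$ by at most $C\delta$. By Lemma 5.4, $x_{\bar\jmath}$ stays within $C\delta$ of its initial value.

Hence there is a constant $C_1$ such that a step starting with $w_j\le\underline w-C_1\delta$ has $x_{\bar\jmath}-x_j-\delta\ge\delta^2$ throughout. By Lemma 5.5, register $j$ is quiet in such a step. A step crossing the level $\underline w-C_1\delta$ loses at most $C\delta$, and all quiet steps of the phase together lose at most $C\delta$. This proves the first part.

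For the second part, it suffices to find an iterate with $x_{\bar\jmath}-x_j\ge\delta/2$. Suppose that there is none. Then the stop comparator has $L<-\delta/2$ throughout the phase. Put $t=f_1y$. Where $\psi(y)\ge\frac14$ in cell $k$, we have $R_j=\delta^2\psi(t)$ and $A_{\rm br}=0$.

For $y\in[k+\frac5{16},k+\frac7{16}]$, the range of $t$ consists of $f_1/4$ intervals between neighboring points of $\frac12\mathbb Z$. Fix one of them, and consider the step that starts at or before its midpoint and ends after it. We claim that $\Delta t\ge\delta^{1/4}$.

This is clear if the step starts at least $\frac18$ before the midpoint. Otherwise, it starts at a nondegenerate input. Consider the trial step with $\Delta t=\delta^{1/4}$, which has $\alpha\le C\delta^7$. The error term in Lemma 3.2(2) is at most $C\Lambda^4/K$. That lemma gives $|\Delta x_i|,|\zeta_i|\le C\delta^{9/4}$ for the registers, and then $|\zeta_i|\le C\delta^{1/4}$ for the main gates and $|\Delta\hat U|\le C\delta^{1/4}$. By Lemma 5.3,

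$$\|\boldsymbol\zeta\|\le C\sqrt S\,\delta^{1/4}+2^{-m}.$$

This trial step is feasible by Lemma 5.2, and the executed step is at least as long. The claim follows.

By Lemma 3.1, the executed step leaves its interval by at most $3\eta$ on either side. Different intervals therefore give different steps, and each has $|\Delta z_j|\ge\delta^{9/4}/2$. By (4), every step satisfies $\Delta w_j\le C\alpha-c(\Delta z_j)^2$. Summing over the phase, $w_j$ decreases by at least $c\delta^{-6}\delta^{9/2}-C\delta>1$, which is impossible. □

### 5.4 The Iterates Carry Out the Computation

We first show that the probe identifies the transforming function.

**Lemma 5.8** *At the iterates of phase $N-1$, the product of the probe is $\bar w_l+O(T^3)$ in the theoretical variant and $\bar w_l+O(T^2)$ in the greedy variant.*

*Proof* We omit the index of the probe. Phase $0$ is read correctly, since no bit or probe comparator is enabled in it. In all later phases, the probe is quiet. Put $\theta=\delta y$. By Lemmas 5.1 and 5.4,

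$$\mu=1-2\theta+O(T^2),\qquad \alpha=\frac2{\omega_l}\,\Delta\theta\,(1+O(T)),\qquad \sum\bar\alpha=O(T).$$

In phase $N-1$, we have $\theta=T+O(\delta)$.

In the theoretical variant, Lemma 5.6, (11) and $u\ge1-\rho$ give $w=\tau+O(T^3)$ at the end of phase $0$. By (12), $w=\tau+O(T)$ afterwards. Hence $g(u)=O(T)$, and a second use of (12) gives $w=\tau+O(T^2)$. It follows that

$$\tau\mu\,g(u)=\tau\mu-w+O(T^2)=-2\tau\theta+O(T^2).$$

Up to any iterate of phase $N-1$, we have $\sum\theta\Delta\theta=T^2/2+O(\delta)$. Summing (12) now gives $w=\tau-2\tau T^2/\omega_l+O(T^3)$.

In the greedy variant, Lemma 5.7 and (11) give $w=\gamma^2+O(\delta)$ at the end of phase $0$. Afterwards, $\tau\mu g(u)=\tau g(\gamma^2/\tau)+O(T)$. Summing (12) proves the statement. □

**Proposition 5.1** *Consider an initial part of the run with at most $2^m$ steps, all in the phases $0,\dots,N-1$. All its iterates are safe, and all its phases are read correctly.*

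*Proof* Assume first that the part is regular. We prove correct reading by induction over the rounds. Nothing is read in phase $0$ or in round $0$.

Suppose that round $\nu$ is complete and read correctly. In a given pair of its bank, let $j$ be the register addressed by the open cell. By Lemma 5.6 or 5.7, the difference $\Gamma=w_{\bar\jmath}-w_j$ is at least $c\delta$ at some iterate of the round.

By Lemma 5.5, register $\bar\jmath$ is quiet throughout this round. It is also quiet in the next round, or in phase $N-1$ if $\nu=2^d$, since it is not addressed there. During these at most $4d$ phases, (11) and (12) give

$$\Gamma'\ge(1-C\alpha)\Gamma-C\delta\bar\alpha$$

whenever $\Gamma\ge0$. As $\sum\bar\alpha\le Cd\delta$, the difference stays above $c\delta-Cd\delta^2\ge c\delta/2$.

While the pair is being read, both controls vanish. By (2), $x_{\bar\jmath}-x_j\ge\Gamma/2-2\eta\ge\delta^2$ at the iterates, and hence along the steps. Thus $\mathbf b^\nu$ is read correctly.

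The numbers in (5) are at least $cT^2$ apart in the theoretical variant and at least $cT$ apart in the greedy variant. Since $T$ is small, Lemma 5.8 and (2) show that the probe comparators are also correct in phase $N-1$.

Next, we show that the last iterate of a regular part is safe. Only the greedy variant needs an argument. By Lemmas 5.4, 5.5 and 5.7(1), the minimum of $\gamma^2$ and the products of all registers decreases by at most $C\delta$ in each phase. It therefore stays above $\gamma^2-CT>\tau\ge\tau w_1$.

The starting point is safe. Induction over the number of steps now shows that every part as in the statement is regular. □

### 5.5 The Complexity of Choosing the Transforming Function

**Theorem 5.1** *Fix $\beta\in(0,\frac12]$, $\tau\in(0,\frac14]$ and one of the two variants of Algorithm 1, run in exact arithmetic. Fix admissible functions $\varphi_1,\dots,\varphi_r$ with distinct rates, convex in the case of the greedy variant. Let a circuit $F$ on $d\ge r$ bits and a string $\mathbf b^0$ be given, such that $\mathbf b^*=F^{2^d}(\mathbf b^0)$ is a fixed point of $F$.*

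*One can compute in polynomial time an integer $m_0$, polynomially bounded in the input size, with the following property. For every $m\ge m_0$, one can construct in time polynomial in $m$ a rational lower triangular $\mathcal P$-matrix of order $n=\Theta(m)$ such that, for all $l$ and all $\varepsilon\in(0,n/2]$,*

$$\operatorname{It}(\varphi_l)\le2^{m_0}\log\frac n\varepsilon\quad\text{if }b_l^*=0,\qquad\qquad \operatorname{It}(\varphi_l)\ge2^m\quad\text{if }b_l^*=1 .$$

*Proof* We use the matrix of Sect. 4.

Let $b_l^*=1$, and suppose that the algorithm reaches accuracy $\varepsilon$ within $2^m$ steps. By (10), it completes all $N$ phases. By Proposition 5.1, $U=4$ at time $N-\frac12$, whereas $U\le-2$ at the start. Hence $\hat U$ passes through the whole interval $[0,1]$ along the trajectory. By Lemma 3.1, applied to the output of the delay network, one step covers a subinterval of length less than $4^{-m}$. Thus at least $4^m$ steps are taken, a contradiction.

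Now let $b_l^*=0$. We show by induction that every iterate is safe and has $\hat U\le-1$. By Lemma 5.3, every step then has $\alpha\ge\alpha_*$.

As long as this holds, the phases $0,\dots,N-1$ contain at most $C/\alpha_*\le2^m$ steps. Proposition 5.1 and (6) therefore establish both properties at all iterates of these phases.

All later steps have $y\ge N-\frac1{16}$, so $\hat U\le-1$ by (6). It remains to check safety in the greedy variant. At these times, every gate occurring in the affine expression $R_j$ has argument at most $-\frac3{16}$. By (2), its variable lies in $(0,\sqrt{w_1}]$ before and after the step. Hence $|\zeta_j|\le C\Lambda/K$ for every register. Since $\alpha\ge\alpha_*=\Lambda^{-5}K^{-3/2}$, the quantity $\alpha|\zeta_j|+\zeta_j^2$ is an arbitrarily small multiple of $\alpha$. By (4), $g(u)\ge1-u$ and Lemma 5.1,

$$w_j'\ge(1-\alpha)w_j+\alpha\tau\mu-C\mu(\alpha|\zeta_j|+\zeta_j^2)\ge\tau w_1(1-2T^3\alpha)\ge\tau w_1' .$$

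This completes the induction.

After $k$ steps, the gap is at most $nw_1\le n(1-c\alpha_*)^k$. The algorithm therefore stops within $CV^3\log(n/\varepsilon)\le2^{m_0}\log(n/\varepsilon)$ iterations. □

**Corollary 5.1** *Fix $\beta$, $\tau$ and a variant as in Theorem 5.1, an accuracy $\varepsilon\in(0,\frac12]$ and $\xi\in(0,1)$. Let $\varphi_1,\varphi_2$ be admissible functions with different rates, convex in the case of the greedy variant; for example, $t$ and $t-\sqrt t$. There is a constant $c_0>0$ such that the following promise problems are PSPACE-hard for rational lower triangular $\mathcal P$-matrices.*

1. *Given that one of $\operatorname{It}(\varphi_1)$ and $\operatorname{It}(\varphi_2)$ is at most $2^{n^\xi}$ and the other is at least $2^{c_0n}$, decide which is smaller.*
2. *Given that $\operatorname{It}(\varphi_1)$ is at most $2^{n^\xi}$ or at least $2^{c_0n}$, decide which case holds.*

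*Proof* Take a polynomial-space Turing machine that decides a PSPACE-complete language. For a given input, encode its configurations by $d$ bits. Let the first two bits be $(0,1)$ in accepting configurations and $(1,0)$ in rejecting ones. Let $F$ perform one transition and fix halting configurations, and let $\mathbf b^0$ be the initial configuration. The machine halts within $2^d$ transitions, so Theorem 5.1 applies with $r=2$.

Choose $m$ as the maximum of $\lceil(2m_0)^{1/\xi}\rceil$ and a sufficiently large constant. The reduction takes polynomial time. Since $m\le n=O(m)$, we have $2^{m_0}\log(n/\varepsilon)\le2^{n^\xi}<2^{c_0n}\le2^m$ for a suitable $c_0$. If the machine accepts, $\varphi_1$ is fast and $\varphi_2$ is slow. If it rejects, their roles are exchanged. □

## 6 Conclusion

We proved that, for Algorithm 1 in exact arithmetic, it is PSPACE-hard to decide whether $t$ or $t-\sqrt t$ needs fewer iterations on a given sufficient LCP, even when the counts differ by an exponential factor. Unless $\mathrm P=\mathrm{PSPACE}$, the question of E.-Nagy and Varga therefore has no answer in the form of a polynomial-time criterion valid for all sufficient matrices. Taking $\rho=0$ and $\varphi_1(t)=t$ in Corollary 5.1(2) gives the corresponding hardness of estimating the iteration count of the classical long-step method.

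These results concern prediction. Running two functions in parallel still costs only twice the smaller iteration count. On our instances that smaller count is itself superpolynomial, because the faster run also carries out the whole computation. The matrices have exponentially large handicap, and the algorithm is applied to them without the row rescaling of [10].

Two cases remain open. The proof does not cover the greedy variant with its safety test on the duality gap. It also does not apply to predictor–corrector methods, whose centering steps reduce the deviations that serve here as memory.
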